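# Soft Empirical Relative Value Iteration and a Three-Halves Law for the Sample Complexity of Average-cost Control

Claude

*Autonomous unpublished manuscript*

*Abstract—* **Consider an average-cost Markov decision process with known dynamics and i.i.d. noise of unknown law. The state space is arbitrary, there are $A$ actions, costs lie in $[0,1]$, and the relative value function has span at most $H\ge2$. We ask how many noise samples are needed to operate within $\epsilon$ of the optimal gain for $T$ steps. Let $\tau\le\infty$ be the time constant of span contraction. For small $\epsilon$ and $\min(T,\tau)\ge20H/\epsilon$, every method needs order $(H/\epsilon)^{3/2}\sqrt{\min(T,\tau)}\,\log A$ samples in the worst case. For each fixed $\epsilon$, a randomly weighted soft version of empirical relative value iteration attains this bound up to a constant, without projection. A second controller recalibrates the sample weights as it runs. When $T\le\tau$ is finite and exceeds a large fixed power of $H\log A/\epsilon$, it attains the bound jointly in $H$, $\epsilon$, $T$ and $A$, up to the square root of a logarithm. Only samples are counted, not computation.**

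## I. Introduction

Many Markov decision processes (MDPs) are specified by a known system equation driven by noise [1]. Empirical dynamic programming [2] solves them by averaging over noise samples that are shared by all states and actions. Gupta, Jain and Glynn [3] gave the average-cost version, called empirical relative value iteration (ERVI). Their sample bound grows with the logarithm of the number of state-action pairs. They proposed removing its projection step and extending it to infinite state spaces. Later work treats finite models without projection [4] and continuous models through function approximation [5].

ERVI never uses the noise law itself. It therefore also applies when that law is unknown and the samples are data, such as recorded demands. Recent bounds for such models depend on the size or dimension of the noise space [6], [7]. In the related generative model, roughly $H/\epsilon^2$ samples per state-action pair are necessary and sufficient, up to logarithms that include the model size [8], [9]. Neither the mixing time nor the length of operation enters that bound.

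On an arbitrary state space there is a further difficulty. Actions depend on the data, and the state can remember actions. A controller may thus drive the system into states where its own data are misleading. Adaptive data analysis studies this effect for statistical queries, where the required sample size grows as the square root of the number of queries [10]–[13].

In this paper, we determine the corresponding law for control. It is linear in $\log A$ and has exponent $3/2$ in the planning horizon $H/\epsilon$. The lower bound holds once the length of operation and the contraction time exceed $20H/\epsilon$. We match it throughout this range for fixed $\epsilon$. We also match its dependence on $\epsilon$, up to a logarithmic factor, for long horizons $T\le\tau$.

The upper bounds rest on two ideas. First, the influence of one sample on the soft value function is nearly a martingale along the trajectory. A whole planning block therefore reveals little more about that sample than a single decision could. Second, the controller can allow each sample to become partly known, provided it cancels the resulting bias by reweighting. A reserve of fresh samples, whose size does not depend on $T$, is enough to learn the weights.

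Several tools are borrowed. Soft action selection is the exponential mechanism [14]. We use leave-one-out stability and subsampling as in [15], [13], and total-variance telescoping as in [16]. The reweighting is modeled on dense-model arguments [17] and private multiplicative weights [18]. The lower bound adapts interactive fingerprinting [11], [12], with the Beta prior of [19] and the reference-sample score of [20].

## II. Average-cost MDPs with Unknown Noise Law

### A. Preliminaries

Let $\mathcal S$ and $\mathcal W$ be measurable spaces, and let $\mathcal A$ be a set of $A$ actions. The state evolves as
$$s_{t+1}=f(s_t,a_t,W_t),$$
where the $W_t$ are i.i.d. with law $\mu$. The map $f$ and the cost $c:\mathcal S\times\mathcal A\to[0,1]$ are measurable. Write $P\varphi(s,a)=\mathbb E\,\varphi(f(s,a,W))$.

*Assumption 1:* (i) There are a number $g$ and a measurable $h:\mathcal S\to[0,H]$ such that
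$$g+h(s)=\min_a\{c(s,a)+Ph(s,a)\}\quad\text{for all }s.$$
(ii) The next-state laws of any two state-action pairs are within total variation distance $1-1/\tau$.

Part (ii) is the span-contraction condition of [3], with $\alpha=1-1/\tau$. We allow $\tau=\infty$, in which case it imposes nothing.

Let $V_0=0$ and $V_l=\min_a\{c+PV_{l-1}\}$ be the optimal finite-horizon costs. Since $h-H\le V_0\le h$, monotonicity gives
$$|V_l(s)-lg|\le H. \tag{1}$$

### B. Sample Complexity

A learner knows $f$, $c$ and the parameters $H,\tau,T,\epsilon$. It receives $N$ independent samples from $\mu$ and returns a policy $\pi$. The policy may randomize and may use past states and actions, but it does not see the noise during operation. Its cost is
$$J_T(\pi,s)=\frac1T\,\mathbb E^\pi_s\sum_{t=0}^{T-1}c(s_t,a_t).$$
When $\tau<\infty$ we also allow $T=\infty$, with $J_\infty=\limsup_TJ_T$. In that case policies must be Markov, possibly time-dependent, since otherwise they could learn from an unlimited trajectory.

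Let $N^\star$ be the least $N$ such that every system with $A$ actions has a learner satisfying
$$\mathbb E\,J_T(\pi,s)\le g+\epsilon$$
for every initial state $s$ and every $\mu$ for which Assumption 1 holds.

Throughout, $T_*=\min(T,\tau)$ is finite and
$$A\ge2,\qquad H\ge2,\qquad 0<\epsilon\le\epsilon_0,\qquad T_*\ge20H/\epsilon, \tag{2}$$
where $\epsilon_0$ is a small absolute constant. The letter $C$ denotes positive absolute constants that may change from line to line.

## III. Soft Empirical Relative Value Iteration

Put $K_0=\lceil10H/\epsilon\rceil$. Divide time into $k=\lfloor T/K_0\rfloor$ *blocks* of length $K=\lfloor T/k\rfloor$, so that $K_0\le K\le2K_0$. The leftover steps add at most $1/K$ to the average cost. For $T=\infty$, take $K=K_0$ and $k=\infty$. Fix the temperature
$$\lambda=\frac{H}{K\log A}.$$
Given empirical measures $\mu_1,\dots,\mu_K$ on $\mathcal W$, let $P_l\varphi(s,a)$ and $\mathrm{Var}_l\varphi(s,a)$ be the mean and variance of $\varphi(f(s,a,W))$ under $W\sim\mu_l$.

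---

**Algorithm 1** Soft ERVI

Input: measures $\mu_1,\dots,\mu_K$. Set $v_0=0$.

1) For $l=1,\dots,K$, compute
$$Q_l=c+P_lv_{l-1},\qquad v_l(s)=-\lambda\log\Big(\frac1A\sum_ae^{-Q_l(s,a)/\lambda}\Big).$$
2) Set $\pi_l(a|s)=A^{-1}e^{(v_l(s)-Q_l(s,a))/\lambda}$.
3) Control a block by applying $\pi_K,\dots,\pi_1$, in this order.

---

Subtracting a constant from an iterate does not change the rules $\pi_l$, so we omit the usual normalization. Writing $\mathbb E_\pi$ for the average over $a\sim\pi_l(\cdot|s)$, we have
$$0\le v_l\le l,\qquad \mathbb E_\pi Q_l\le v_l\le\min_aQ_l+H/K. \tag{3}$$

Within a block, we index states and actions by the number of steps remaining. Let $(s_l,a_l)$ be the path of Algorithm 1 in the true system, started at $s_K=s$. Let $(s_l^*,a_l^*)$ be the path of an optimal $K$-step policy from $s$, driven by independent noise. Telescoping (3) and using (1) gives
$$\mathbb E\sum_lc(s_l,a_l)\le v_K(s)+\sum_l\mathbb E(P-P_l)v_{l-1}(s_l,a_l), \tag{4}$$
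$$v_K(s)\le Kg+2H+\sum_l\mathbb E(P_l-P)v_{l-1}(s_l^*,a_l^*). \tag{5}$$

We now state the results. Define
$$R=(H/\epsilon)^{3/2}\sqrt{T_*}\,\log A.$$

*Theorem 1:* Under (2), $N^\star\ge R/C$. This holds already for finite state and noise spaces.

*Theorem 2:* Under (2),
$$N^\star\le C\epsilon^{-2}\sqrt{\log(1/\epsilon)}\;R.$$
The bound is attained by a periodic Markov policy computed from one run of Algorithm 1.

Thus, for each fixed $\epsilon$, the sample complexity has exact order $H^{3/2}\sqrt{T_*}\log A$ in the range (2). This includes the infinite-horizon criterion under span contraction, where the order is $H^{3/2}\tau^{1/2}\log A$. The next theorem shows that the power of $\epsilon$ in Theorem 1 is also correct for long horizons.

*Theorem 3:* Assume (2) and $T<\infty$, and put $B=H\log A/\epsilon$. Then
$$N^\star\le C(H/\epsilon)^{3/2}\sqrt{T\log B}\,\log A+CB^{200}.$$
In particular, if $B^{400}\le T\le\tau$, then
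$$R/C\le N^\star\le CR\sqrt{\log B}.$$

The controller in Theorem 3 is history-dependent. We have not tried to optimize the exponent of the additive term.

## IV. Analysis with Random Weights

This section proves Theorem 2. Let
$$k'=\min\{k,\ 1+\lceil\tau\log(5/\epsilon)/K\rceil\},\qquad n=\lceil C_1\epsilon^{-2}K\sqrt{k'}\log A\rceil,$$
where $C_1$ is a large constant. For each $l\le K$ and $i\le n$, take two samples $X_{li},\tilde X_{li}$ and an independent angle $t_{li}$, uniform on $[0,\pi/2]$. Put $w_{li}=\sin^2t_{li}$ and
$$\mu_l=\frac1n\sum_i\big(w_{li}\delta_{X_{li}}+(1-w_{li})\delta_{\tilde X_{li}}\big).$$
Run Algorithm 1 once and use its rules in every block.

Call the noise and actions of the first $k'$ blocks the *trajectory*. For fixed samples, its law is a smooth function of the angles. Let $I_{li}$ be its Fisher information for $t_{li}$, averaged over samples and angles. Define the finite quantities
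$$\rho_l=\frac1n\Big(1+\sum_iI_{li}\Big),\qquad\rho=\sum_l\rho_l.$$

### A. Empirical Averages at Data-dependent States

*Lemma 4:* Let $\varphi:\mathcal S\to[0,\bar\varphi]$ be determined by the samples and angles of iterations before $l$. Let $(s,a)$ be a function of the trajectory and of independent extra randomness. For $0<\theta\le1$,
$$|\mathbb E(P_l-P)\varphi(s,a)|\le\frac{2\theta}{\bar\varphi}\,\mathbb E\,\mathrm{Var}_l\varphi(s,a)+\frac{20\bar\varphi\rho_l}{\theta}.$$

*Proof:* Scale so that $\bar\varphi=1$. Put
$$Y(x)=\varphi(f(s,a,x))-P\varphi(s,a),\qquad y_i=w_{li}Y(X_{li})+(1-w_{li})Y(\tilde X_{li}).$$
We must bound the mean of $b=n^{-1}\sum_iy_i$.

Let $p$ be the joint density of samples, angles, trajectory and extra randomness. Let $q$ be the density when the trajectory is instead generated with $t_{li}$ replaced by $0$. Integrating the derivative of the square-root density and applying Cauchy–Schwarz gives
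$$\int(\sqrt p-\sqrt q)^2\le\frac{\pi^2}{16}I_{li}\le I_{li}.$$
Since $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$, every variable $U$ with $|U|\le1$ satisfies
$$|\mathbb E_pU-\mathbb E_qU|\le\theta\,\mathbb E_pU^2+2I_{li}/\theta.$$

Take $U=\chi_iw_{li}Y(X_{li})$, where $\chi_i\in[-1,1]$ is any function of the variables other than $X_{li},\tilde X_{li}$. Under $q$, the sample $X_{li}$ is independent of all the other variables, so $\mathbb E_qU=0$. The same argument applies to $\tilde X_{li}$, with the angle $\pi/2$ in place of $0$. Summing over $i$,
$$\Big|\mathbb E\,\frac1n\sum_i\chi_iy_i\Big|\le\theta\,\mathbb E[\mathrm{Var}_l\varphi+b^2]+\frac4{n\theta}\sum_iI_{li}. \tag{6}$$

With $\chi_i=b-y_i/n$ and $\theta=1/2$, this gives $\mathbb Eb^2\le\mathbb E\,\mathrm{Var}_l\varphi+16\rho_l$. Substituting this bound into (6) with $\chi_i=1$ proves the lemma. ∎

### B. Information Revealed by the Trajectory

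*Lemma 5:* If $C_1$ is large enough, then $\rho\le C\epsilon^2/C_1\le1$. Moreover, in each of the first $k'$ blocks,
$$\mathbb E\sum_l\mathrm{Var}_lv_{l-1}(s_l,a_l)\le CK^2.$$

*Proof:* Let $G_l$ and $\Gamma_l$ be the gradients of $v_l$ and $Q_l$ with respect to all the angles. The variance of a vector means the sum of the variances of its coordinates. We have
$$G_l=\mathbb E_\pi\Gamma_l,\qquad\nabla\log\pi_l=(G_l-\Gamma_l)/\lambda.$$
The scores of successive actions are martingale differences. Hence $\sum_{l,i}I_{li}$ is the expected sum of $\lambda^{-2}\mathrm{Var}_\pi\Gamma_l$ over the steps of the trajectory.

Write $\Gamma_l=P_lG_{l-1}+\gamma_l$, where $\gamma_l$ holds the derivatives with respect to the angles of iteration $l$. The two terms have disjoint supports. Since $(dw/dt)^2=4w(1-w)$, the law of total variance gives
$$\|\gamma_l\|^2\le\frac4n\mathrm{Var}_lv_{l-1}.$$
It follows that
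$$\mathbb E_\pi P_l\|G_{l-1}\|^2-\|G_l\|^2\ge\mathrm{Var}_\pi\Gamma_l+\mathbb E_\pi\mathrm{Var}_lG_{l-1}-\frac4n\mathbb E_\pi\mathrm{Var}_lv_{l-1}.$$
By (3), $0\le K-v_l\le\mathbb E_\pi P_l(K-v_{l-1})$. Therefore
$$\mathbb E_\pi P_l(K-v_{l-1})^2-(K-v_l)^2\ge\mathbb E_\pi\mathrm{Var}_lv_{l-1}.$$

Set $\Xi_l=\big(\tfrac{\sqrt n}2G_l,\ \sqrt2(K-v_l)\big)$ and $\Phi_l=\|\Xi_l\|^2$. Combining the last two inequalities,
$$\mathbb E_\pi P_l\Phi_{l-1}-\Phi_l\ge\frac n4\mathrm{Var}_\pi\Gamma_l+\frac12\mathbb E_\pi\mathrm{Var}_l\Xi_{l-1}. \tag{7}$$
In particular, $\Phi_l\le\Phi_0=2K^2$ everywhere. This implies $\mathrm{Var}_l\Phi_{l-1}\le8K^2\mathrm{Var}_l\Xi_{l-1}$.

Sum (7) along a block and take expectations. With $P$ in place of $P_l$, the left side would telescope to at most $2K^2$. Lemma 4, with $\bar\varphi=2K^2$ and $\theta=1/32$, bounds the difference. We obtain
$$\frac n4\,\mathbb E\sum_l\mathrm{Var}_\pi\Gamma_l+\frac14\,\mathbb E\sum_l\mathrm{Var}_l\Xi_{l-1}\le K^2(2+1280\rho). \tag{8}$$
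Adding over the $k'$ blocks gives
$$\rho\le\frac Kn+\frac{Ck'K^2}{n^2\lambda^2}(1+\rho)\le\frac{C\epsilon^2}{C_1}(1+\rho).$$
This proves the first claim. The second then follows from (8). ∎

### C. Proof of Theorem 2

We also need the variance along the optimal path from each block's initial state. By (3), $v_l(s)\le P_lv_{l-1}(s,a)+2$ for every $a$. Thus
$$\mathrm{Var}_lv_{l-1}\le P_lv_{l-1}^2-v_l^2+4K.$$
Sum along $(s_l^*,a_l^*)$ and apply Lemma 4 to $v_{l-1}^2$, with $\bar\varphi=K^2$ and $\theta=1/16$. This gives
$$\mathbb E\sum_l\mathrm{Var}_lv_{l-1}(s_l^*,a_l^*)\le8K^2+640K^2\rho.$$

Now apply Lemma 4 to $v_{l-1}$, with $\bar\varphi=K$ and $\theta=\sqrt\rho$. The sums in (4) and (5) each have expectation at most $CK\sqrt\rho$. For large $C_1$, each of the first $k'$ blocks therefore has expected average cost at most
$$g+2H/K+C\sqrt\rho\le g+2\epsilon/5.$$

Given the samples and angles, the policy is Markov and periodic. By Assumption 1(ii), the initial law of any later block is within
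$$(1-1/\tau)^{(k'-1)K}\le\epsilon/5$$
of that of block $k'$, in total variation. Hence $\mathbb EJ_T\le g+\epsilon$. For $T=\infty$, contraction makes the average cost converge, and bounded convergence applies.

The number of samples is $2nK$. Since $k'\le CT_*\log(1/\epsilon)/K$, this is within the stated bound. ∎

## V. Analysis with Recalibrated Weights

This section proves Theorem 3. We now take
$$\Lambda=K\lceil\log A\rceil,\qquad n=\Lambda^{10},\qquad m=nK,\qquad r=\frac{6K\log A}{n}.$$
Note that $mr=6K^2\log A\ge1$. Also, $\Lambda$ is as large as we wish if $\epsilon_0$ is small.

### A. Properties of Algorithm 1 on Fresh Samples

Split a tuple $z\in\mathcal W^m$ into $K$ batches of size $n$, and run Algorithm 1 on their unweighted empirical measures. For an initial state $s$ and block noise $\omega\in\mathcal W^K$, let $p_z(\cdot|s,\omega)$ be the law of the action sequence. Let $\ell(s,z,\omega)$ be the resulting expected cost per step.

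Write $z^{i\leftarrow x}$ for $z$ with entry $i$ replaced by $x$, and define
$$d(s,z,x,\omega)=\frac1m\sum_{i=1}^m\mathrm{KL}\big(p_z(\cdot|s,\omega)\,\big\|\,p_{z^{i\leftarrow x}}(\cdot|s,\omega)\big).$$
Let $D(s,z,x)$ be the mean of $d$ over $\omega\sim\mu^K$. The learner can evaluate $\ell$ and $d$ without knowing $\mu$.

*Lemma 6:* Fix $s$.

1) For all $z,i,x,\omega$, we have $|\log(p_{z^{i\leftarrow x}}/p_z)|\le1/2$.
2) If $z,\omega$ are independent samples from $\mu$, then $\mathbb E\,\ell(s,z,\omega)\le g+3H/K$.
3) If $z,x$ are independent samples from $\mu$, then $\mathbb P\{D(s,z,x)>r^2\}\le m^{-20}$.

*Proof:* Suppose entry $i$ lies in batch $j$. Let $\Delta_l$ and $\Gamma_l$ be the changes in $v_l$ and $Q_l$ caused by replacing it. They vanish for $l<j$. Also,
$$\Gamma_j(s,a)=\frac{v_{j-1}(f(s,a,x))-v_{j-1}(f(s,a,z_i))}n,\qquad\Gamma_l=P_l\Delta_{l-1}\quad(l>j).$$
All these changes are at most $K/n$ in absolute value. The log-likelihood ratio of a block is therefore at most $2K^2/(n\lambda)\le1/2$ in absolute value. This proves 1).

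Now let $z,x,\omega$ be independent samples. Build a tree with root $s$ at level $K$. The children of a level-$l$ node are obtained from every action and every noise value that is in batch $l$ or equals $x$ or $\omega_l$. The true path lies in this tree.

Let $E$ be the event that $|(P_l-P)\varphi|\le K^{-3}$ for every $l$, every level-$l$ node, every action, and every function $\varphi$ in the list
$$V_{l-1}/K,\qquad v_{l-1}/K,\qquad(n\Delta_{l-1}/K)^2\quad(1\le i\le m).$$
These nodes and functions are independent of batch $l$. Hoeffding's inequality gives
$$\mathbb P(E^c)\le2K(m+2)(A(n+2))^Ke^{-2n/K^6}\le e^{-\Lambda^4}.$$

On $E$, induction with (3) shows that $-1/K\le v_l-V_l\le H+1/K$ at all level-$l$ nodes. Together with (1) and (4), this bounds the expected block cost by $Kg+2H+1$, which proves 2). It also shows that $|\Gamma_j|\le4H/n$ at level-$j$ nodes.

For 3), let $\kappa_l(s)$ be the divergence from $\pi_l(\cdot|s)$ to the modified rule. Then
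$$\kappa_l=\frac{\mathbb E_\pi\Gamma_l-\Delta_l}\lambda=\log\mathbb E_\pi e^{-(\Gamma_l-\mathbb E_\pi\Gamma_l)/\lambda}\le\frac{\mathrm{Var}_\pi\Gamma_l}{\lambda^2}.$$
The first equality gives $\Delta_l^2-(\mathbb E_\pi\Gamma_l)^2\le2K\lambda\kappa_l/n\le\lambda^2\kappa_l/2$. Hence
$$\lambda^2\kappa_l\le2(\mathbb E_\pi\Gamma_l^2-\Delta_l^2).$$
For $l>j$, we have $\Gamma_l^2\le P_l\Delta_{l-1}^2$. Telescoping along the true path, with $z$ and $x$ fixed,
$$\frac{\lambda^2}2\,\mathbb E\sum_l\kappa_l(s_l)\le\mathbb E\,\Gamma_j^2(s_j,a_j)+\sum_{l>j}\mathbb E(P_l-P)\Delta_{l-1}^2(s_l,a_l).$$
The right side is at most
$$\frac{16H^2+1+K^3\,\mathbb P(E^c|z,x)}{n^2}.$$
By the chain rule for relative entropy, $D\le36H^2/(n\lambda)^2=r^2$ whenever $\mathbb P(E^c|z,x)\le K^{-3}$. By Markov's inequality, this condition fails with probability at most $K^3e^{-\Lambda^4}\le m^{-20}$. ∎

### B. The Controller

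Lemma 6 gives accuracy and stability on fresh samples. The controller monitors both properties while it reuses data.

Put $J=m^7$. Given fresh samples $y_1,\dots,y_J$ and fresh noise sequences $\omega^1,\dots,\omega^J$, define
$$\mathrm{alarm}(s,z)=\mathbb 1\Big\{\max_{j}\frac1J\sum_{j'}d(s,z,y_j,\omega^{j'})>2r^2\Big\},$$
$$F(s,z)=\tfrac12\big(\mathrm{alarm}(s,z)+m^{-3}\ell(s,z,\omega^1)\big)\in[0,1].$$
Call $z$ *unstable at* $s$ if $\mu\{x:D(s,z,x)>3r^2\}>1/J$, and *stable* otherwise. Since $Jr^4\ge m^3$, Hoeffding's inequality and Lemma 6 give
$$\mathbb P(\mathrm{alarm}=1)\le J(m^{-20}+e^{-2m^3})\le m^{-10}\quad\text{if }z\sim\mu^m, \tag{9}$$
$$\mathbb P(\mathrm{alarm}=1\mid z)\ge1-e^{-1}-e^{-2m^3}\ge\tfrac12\quad\text{if }z\text{ is unstable}. \tag{10}$$

If $k<m^{11}$, use a fresh tuple in every block. This takes at most $m^{12}$ samples, and Lemma 6 gives the required accuracy.

Otherwise, form $M=m^{10}$ *epochs* of $\lfloor k/M\rfloor$ blocks each. The omitted blocks add at most $1/m$ to the average cost. Take a *pool* of
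$$N_0=\lceil C_2\,mr\sqrt{k\log m}\,\rceil+4m^{16}$$
samples $X_1,\dots,X_{N_0}$, where $C_2$ is a large constant. Keep a *reserve* of $M(m+J+JK)$ further samples. Finally, let
$$\psi(u)=\tfrac12u+\tfrac32\log(1+e^u),$$
so that $1/2\le\psi'\le2$ and $0\le\psi''\le3/8$.

---

**Algorithm 2** Soft ERVI with recalibration

Start with the function $u=0$ on $\mathcal W$. In each epoch:

1) Let $\nu$ be the law on the pool with weights proportional to $\psi'(u(X_i))$.
2) For each block, draw a new $z\sim\nu^m$ and control the block by Algorithm 1.
3) *Audit.* Choose $s$ uniformly among the initial states of this epoch's blocks. Draw a new $z\sim\nu^m$ and a uniform $i\in\{1,\dots,m\}$. From the unused reserve, take a tuple $z'$ and the samples that define $F$.
4) Put $q(x)=F\big(s,(z_1,\dots,z_{i-1},x,z'_{i+1},\dots,z'_m)\big)$ and update
$$u(x)\leftarrow u(x)-m^{-5}\big(q(x)-q(z_i)\big).$$
5) Record $\mathrm{alarm}(s,z)$. Once $m^8$ alarms have been recorded, halt and use a fixed action from then on.

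---

*Lemma 7:* Let $u$ be the final function, and let $X'\sim\mu$ be independent of the run. If $C_2$ is large enough, then for every measurable $\phi:\mathbb R\to[0,1]$, each of $\mathbb E\phi(u(X_1))$ and $\mathbb E\phi(u(X'))$ is at most twice the other plus $Cm^{-5}$.

The proof is in Appendix I.

### C. Proof of Theorem 3

Consider the potential $N_0^{-1}\sum_j\psi(u(X_j))$. Its first-order change in Step 4 is a multiple of $\int q\,d\nu-q(z_i)$. This has conditional mean zero, because $z_i\sim\nu$ is conditionally independent of $q$. The second-order change is at most $(3/16)m^{-10}$. By symmetry of the pool,
$$\mathbb E\,\psi(u(X_1))\le\psi(0)+3/16\le2.$$
We have $|u|\le m^5$ and $\psi(u)\ge2u^+-u^-/2$. Applying Lemma 7 to the positive and negative parts of $u/m^5$ gives
$$\mathbb E\,u(X')\le\mathbb E\,\psi(u(X_1))+C\le C. \tag{11}$$

Let $\bar F(s,\nu)$ be the mean of $F(s,z)$ over $z\sim\nu^m$ and the fresh samples. Averaging over the position $i$ in Step 4 telescopes:
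$$\mathbb E\Big[q(z_i)-\int q\,d\mu\ \Big|\ s,\nu\Big]=\frac{\bar F(s,\nu)-\bar F(s,\mu)}m.$$
Thus (11) says that
$$\mathbb E\sum_e\big(\bar F(s_e,\nu_e)-\bar F(s_e,\mu)\big)\le Cm^6,$$
where the sum runs over the epochs begun before halting.

Let $\ell_e$ be the average cost in epoch $e$, and put $\ell_0=\min\{1,g+3H/K\}$. The audited state is uniform among that epoch's initial states. Hence (9) and part 2) of Lemma 6 give
$$\mathbb E[\text{number of alarms}]+m^{-3}\,\mathbb E\sum_e(\ell_e-\ell_0)\le Cm^6.$$
This has two consequences. First, $\mathbb E\sum_e(\ell_e-\ell_0)\le CM/m$. Second, the expected number of alarms is at most $Cm^6+m^7$, so the probability of halting is at most $C/m$. Therefore
$$\mathbb EJ_T\le g+\frac{3H+1}K+\frac Cm\le g+\epsilon.$$

The pool and reserve contain at most $Cmr\sqrt{k\log m}+Cm^{18}$ samples. Substituting $mr=6K^2\log A$, $k\le T/K$ and $m\le CB^{11}$ proves the upper bound. The two-sided statement follows with Theorem 1. ∎

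## VI. The Lower Bound

Put
$$L=\Big\lfloor\frac H{10^5\epsilon}\Big\rfloor,\qquad H'=\lfloor H/2\rfloor,\qquad U=\Big\lfloor\frac{T_*}{6L}\Big\rfloor,\qquad\beta=\frac L4\log A.$$
By (2), we have $L\ge H'+1$, $\beta\ge1$ and $U\ge\max\{400,T_*/(7L)\}$.

### A. The System

An *arm* is an element of $\mathcal A^L$. A *context* is an element of $\{1,\dots,d\}$, where $d$ will be large. A *record* is a list of at most $U$ triples, each consisting of a context, an arm and an outcome in $\{-1,0,1\}$. An *entry* consists of a record of length less than $U$, a context and an arm. A record of length $u$ thus determines entries $e_1,\dots,e_u$ and outcomes $y_1,\dots,y_u$.

Give each entry $e$ an independent parameter $\theta_e\in[-1,1]$, with density proportional to $(1-\theta^2)^{\beta-1}$. Then
$$\mathbb P(\theta_e>1/2)\ge\tfrac18(7/16)^{\beta-1}\ge e^{-3\beta}.$$
There are $e^{4\beta}$ arms. Hence the expected maximum $\theta^*$ of the parameters over the arms satisfies
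$$\theta^*\ge\tfrac12-\tfrac32e^{-e}\ge0.4.$$
Put $b=(1-\theta^*)/2$.

Given $\theta$, generate a noise sample from the following independent variables:

- a reset flag, which is on with probability $1/\tau$;
- a shock flag, which is on with probability $1/L$;
- a uniform context;
- a sign $\xi(e)\in\{-1,1\}$ with mean $\theta_e$, for each entry $e$.

The sample is *active* for a record if its shock flag is on and every partial sum of the score
$$\sum_t\big(|y_t|\,\xi(e_t)-y_t\big) \tag{12}$$
is at most $2\sqrt U$. The noise value consists of the flags, the context and a table. At entry $e$, the table shows $\xi(e)$ if the sample is active for the record in $e$, and $0$ otherwise. Call this noise law $\mu_\theta$.

The system starts in a state $o$ with an empty record. It then runs $U$ *rounds*, each with four phases:

1) One step reads a context from the noise.
2) The next $L$ actions select an arm. This determines an entry $e$.
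3) During the next $L$ steps, the first shock supplies the outcome $y$ from its table at $e$. If there is no shock, $y=0$.
4) The last $H'$ steps each cost $(1-y)/2$ if $y\ne0$. The new triple is then appended to the record.

All other steps cost $b$. After $U$ rounds the system waits. At any time, a reset returns it to $o$.

The state stores the record and the progress of the current round. The state and noise spaces are finite, and $f$ and $c$ do not depend on $\theta$. A round has length at most $3L$, and its total cost in excess of $b$ per step is
$$H'(\theta^*|y|-y)/2. \tag{13}$$

*Lemma 8:* For large $d$, with probability at least $1-\epsilon$ over $\theta$, Assumption 1 holds with $g\le b+\epsilon$.

*Proof:* Resets give part (ii). For part (i), put $\zeta=\epsilon/(UH')$. The number of records is polynomial in $d$. By Hoeffding's inequality, for large $d$ the following holds with probability at least $1-\epsilon$: for every record, the average over contexts of the largest arm parameter is within $\zeta$ of $\theta^*$.

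Let $h(s)$ be the least expected sum of $c-b$ from $s$ until the first reset. The sum has boundedly many nonzero terms. Dynamic programming shows that $h$ solves the optimality equation with $g=b+h(o)/\tau$.

Given the record, the probability of a nonzero outcome depends on neither the context nor the arm. By (13), a round whose context is still to be drawn contributes at least $-H'\zeta/2$ under any policy. It contributes at most $H'\zeta/2$ if the best arm is chosen. A round in progress contributes between $-bH'$ and $(1-b)H'$.

Hence $\mathrm{span}(h)\le H'+\epsilon\le H$ and $|h(o)|\le\epsilon$. Adding a constant to $h$ completes the proof. ∎

### B. The Cost of Reusing Data

A *cycle* runs from a visit to $o$ until the next reset or the end of the horizon. Condition on the reset flags and contexts during operation. These determine the number $u\le U$ of complete rounds in each cycle. Expectations below include the prior on $\theta$.

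*Lemma 9:* Suppose the contexts during operation are distinct, or the policy is Markov. For any learner with $N$ samples, the expected sum of $c-b$ over a cycle with $u$ complete rounds is at least
$$H'\Big(0.06u-\frac{N\sqrt U}{L\beta}-1\Big).$$

*Proof:* With distinct contexts, earlier cycles involve different entries. With a Markov policy, earlier cycles can be discarded, since given the data they do not affect the law of this one.

Fix an entry $e$ and a round. Condition on the flags and contexts of all samples, the learner's randomness, and all parameters and signs at other entries. This determines the set $\mathcal I$ of training samples that are active for the record in $e$.

An inactive sample remains inactive for every extension of that record. Thus the data depend on the signs at $e$ only through $\xi^i(e)$ for $i\in\mathcal I$. Condition on those signs too. This determines the event $E_e$ that the round selects $e$ and has a nonzero outcome.

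On $E_e$, the outcome $y$ is a new sign with mean $\theta_e$. By Beta conjugacy, its conditional mean is
$$\frac{\sum_{i\in\mathcal I}\xi^i(e)}{|\mathcal I|+2\beta}.$$
Consequently,
$$\mathbb E\Big[\mathbb 1_{E_e}\sum_{i\in\mathcal I}(\xi^i(e)-y)\Big]=2\beta\,\mathbb E[\mathbb 1_{E_e}y].$$

Sum over entries and over the $u$ rounds. On the left, each training sample with its shock flag on contributes its score (12), stopped when it first exceeds $2\sqrt U$. This contribution is at most $2\sqrt U+2\le4\sqrt U$. There are $N/L$ such samples in expectation, so
$$\sum_{t\le u}\mathbb Ey_t\le\frac{2N\sqrt U}{L\beta}. \tag{14}$$

Next consider a fresh sample. Given $\theta$ and the data, its score along the realized record is a martingale. Indeed, each increment is either zero or the difference of two independent signs with the same mean. Each increment has conditional variance at most $2$.

Kolmogorov's inequality shows that this score ever exceeds $2\sqrt U$ with probability at most $1/2$. Therefore
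$$\mathbb E|y_t|\ge(1-e^{-1})/2\ge0.3.$$
Combine this with (13), (14) and $\theta^*\ge0.4$. An incomplete round contributes at least $-H'$. ∎

*Proof of Theorem 1:* First let $T<\infty$. The expected number of cycles is at most $1+T/\tau\le2T/T_*$.

A full set of $U$ rounds takes at most $T_*/2$ steps. A cycle that starts by time $T/2$ therefore completes them with probability at least $1/2$. The expected number of cycles that complete all $U$ rounds is thus at least
$$\tfrac12\big(1+\lfloor T/2\rfloor/\tau\big)\ge T/(4T_*).$$

Suppose $N\le L\beta\sqrt U/400$. Conditional on distinct contexts, Lemma 9 gives an expected average excess over $b$ of at least
$$\frac{H'}{T_*}\Big(0.015U-\frac{2N\sqrt U}{L\beta}-2\Big)\ge\frac{0.005H'U}{T_*}\ge\frac H{5600L}\ge17\epsilon.$$

Choose $d$ large enough for Lemma 8 and so that $T^2/d\le\epsilon$. Removing the conditioning leaves an expected excess of at least $15\epsilon$. Hence some $\theta$ satisfying Lemma 8 has
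$$\mathbb EJ_T\ge b+14\epsilon>g+\epsilon.$$

For Markov policies, distinct contexts are not needed. If $\tau<\infty$, one value of $d$ then works for every finite $T\ge\tau$. The reverse Fatou lemma extends the bound under the prior to $J_\infty$, and the same conclusion follows for $T=\infty$.

In both cases, $N^\star>L\beta\sqrt U/400\ge R/C$. ∎

## VII. Conclusion

For fixed accuracy in the range (2), average-cost control on an arbitrary state space has sample complexity of exact order $H^{3/2}\sqrt{\min(T,\tau)}\log A$. A soft, randomly weighted form of ERVI attains it, with no projection and no regularity beyond measurability and Assumption 1. For horizons $B^{400}\le T\le\tau$, recalibrating the weights also attains the optimal factor $\epsilon^{-3/2}$, up to $\sqrt{\log B}$.

The sharp dependence on $\epsilon$ remains open for shorter horizons and for $T\gg\tau$. The results concern data only: evaluating Algorithm 1 at one state of a general system can take time exponential in $K$.

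## Appendix I
## Proof of Lemma 7

The *transcript* consists of the noise and actions of each block, together with all random choices and reserve samples used in audits. It omits the pool indices drawn in Step 2.

Let $\mathbb P$ be the joint law of the pool and the transcript. Let $\mathbb P^-$ be their joint law when Algorithm 2 uses only $X_2,\dots,X_{N_0}$. Under $\mathbb P^-$, the sample $X_1$ is independent of everything else. All filtrations below include the whole pool.

As long as index $1$ is not drawn in an audit, the same transcript gives the same function $u$ in both runs. Their sampling laws then satisfy
$$\nu=(1-p)\nu^-+p\,\delta_{X_1},\qquad p\le4/N_0.$$
Put $\eta=4m/N_0$, so that $mp\le\eta\le m^{-15}$.

*1) One block.* Let $1+Z_b$ be the conditional likelihood ratio of block $b$ between the two runs. Its training tuple uses index $1$ exactly $j$ times with probability at most $\eta^j/j!$. Given $j$ such uses, part 1) of Lemma 6 puts the ratio between $e^{-j/2}$ and $e^{j/2}$.

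Let $1+Y_b$ be the ratio given exactly one use. Then
$$|Z_b|\le\eta|Y_b|+2\eta^2\le2\eta.$$
For $0<x\le\sqrt e$, we have $(x-1)^2\le6(x-1-\log x)$. Joint convexity of the chi-square divergence therefore gives
$$\mathbb E^-[Y_b^2\mid\text{past}]\le\mathbb E_{z\sim(\nu^-)^m}D(s_b,z,X_1),$$
where $s_b$ is the block's initial state.

Let $\alpha_b$ be the probability of an alarm at $s_b$ when $z\sim(\nu^-)^m$. Let $\vartheta_b(x)$ be the probability that such a $z$ is stable at $s_b$ and has $D(s_b,z,x)>3r^2$. By the definition of stability, $\int\vartheta_b\,d\mu\le1/J$. Using $D\le1$ and (10),
$$\mathbb E^-[Z_b^2\mid\text{past}]\le12\eta^2\big(3r^2+2\alpha_b+\vartheta_b(X_1)\big)+8\eta^4. \tag{15}$$

*2) The sum over blocks.* All sums stop when the algorithm halts. By independence and Markov's inequality,
$$\mathbb P^-\Big\{\sum_b\vartheta_b(X_1)>kr^2\Big\}\le\frac1{Jr^2}\le m^{-5}.$$

Let $\bar\alpha_e$ be the average of $\alpha_b$ over epoch $e$. It is the conditional probability of an alarm in that epoch's audit. Hence
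$$\exp\Big(\sum_e(\bar\alpha_e/2-\mathrm{alarm}_e)\Big)$$
is a supermartingale. At most $m^8$ alarms are recorded. Thus, except with probability $e^{-m^8}$, we have $\sum_e\bar\alpha_e\le4m^8$, and so
$$\sum_b\alpha_b\le4k/m^2\le4kr^2.$$

Outside these two exceptional events, (15) and $\eta\le r$ give
$$\sum_b\mathbb E^-[Z_b^2\mid\text{past}]\le152k\eta^2r^2\le v:=\frac{2432}{C_2^2\log m}.$$

Under $\mathbb P^-$, the $Z_b$ have conditional mean zero. Also,
$$Z_b-Z_b^2\le\log(1+Z_b)\le Z_b,\qquad|\log(1+Z_b)|\le2|Z_b|.$$
We use Freedman's inequality [21]. For a martingale with increments bounded by $a$, the probability of reaching $x$ with predictable variance at most $\sigma^2$ is at most $\exp(-x^2/(2\sigma^2+2ax/3))$.

Apply it to both signs of the centered logarithms, with $x=1/8$, $a=8\eta$ and $\sigma^2=4v$. Let $E$ be the event that some partial sum of $\sum_b\log(1+Z_b)$ leaves $[-1/4,1/4]$. For large $C_2$, we obtain
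$$\mathbb P^-(E)\le3m^{-5}.$$

*3) Comparing the runs.* Under $\mathbb P$, index $1$ is drawn in some audit with probability at most $M\eta\le m^{-5}$. On the remaining transcripts,
$$\frac{d\mathbb P}{d\mathbb P^-}=\prod_b(1+Z_b)\prod_e(1-p_e)^m,$$
and the second product lies in $[1-m^{-5},1]$.

At the first exit from $[-1/4,1/4]$, the likelihood ratio is at most $2$. Hence the $\mathbb P$-probability of an exit before index $1$ is drawn in an audit is at most $2\mathbb P^-(E)$.

It follows that, outside a set of probability at most $7m^{-5}$ under either law,
$$2^{-1/2}\le\frac{d\mathbb P}{d\mathbb P^-}\le2^{1/2}.$$
Under $\mathbb P^-$, the variables $u(X_1)$ and $u(X')$ have the same distribution. Passing from $\mathbb P$ to $\mathbb P^-$ and back proves both inequalities. ∎
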